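\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Pr{\mathbb{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\D{\mathcal{D}}
\def\Alg{\mathcal{L}}
\def\one{\mathbf{1}}
\def\OO{\overline{O}}
\DeclareMathOperator{\para}{para}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Generalizable and Robust Memorization Neural Networks\\ with a Square-Root Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

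\begin{document}
\maketitle

\begin{abstract}
A ReLU network can memorize $N$ separated points with about $\sqrt N$ parameters, but the known networks of this size are look-up tables that say little about unseen inputs. The efficient and generalizable memorization algorithm of Yu, Gao, Zhang and Miao uses $O(N^2n)$ parameters in dimension $n$, and over-parameterization has been proposed as the price of having both properties. We show that this price need not be paid. First, any weighted vote of $N$ small Boolean formulas is computed by a network of width 12 whose size grows like $\sqrt N$. Such a network compares its input with every stored sample, although it has far fewer neurons than samples. Second, robust memorization is possible at every radius below half the class separation with $\sqrt N\poly(n)$ parameters, up to logarithmic factors. This closes the gap between the known lower bounds of order $\sqrt N$ and upper bounds of order $N$. Third, we give a polynomial-time memorization algorithm that uses $n+\sqrt N$ parameters and generalizes from the same number of samples as the algorithm above, both up to logarithmic factors. Both bounds are optimal up to such factors. Finally, the largest memorization parameter complexity of a separated distribution is shown to be essentially the square root of a packing number.
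\end{abstract}

\section{Introduction}

The memorization problem asks how large a neural network must be to fit a dataset of size $N$. For separated data the answer is known: about $\sqrt N$ parameters are sufficient \cite{VYS} and necessary \cite{GJ,BHLM}. Fitting the data, however, is useful only if the network also behaves well on other inputs.

Yu, Gao, Zhang and Miao \cite{YGZM} studied this question for distributions $\D$ on $[0,1]^n\times\{-1,1\}$ whose classes are at distance at least $c$. They showed that memorization networks of optimal size can be no better than guessing. They also gave a polynomial-time memorization algorithm that generalizes from about $S_\D$ samples, where $S_\D$ is a covering number of $\D$. Its output has $O(N^2n)$ parameters. They suggested that the techniques needed to reach $\sqrt N$ destroy generalization, and that efficient generalizable memorization calls for over-parameterization \cite[Section 1 and Remark 7.5]{YGZM}.

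The same gap appears in robust memorization, where a whole ball around each sample must be classified correctly. When the radius is a fixed fraction of $c$, the known lower bounds grow like $\sqrt N$, and the known upper bounds with polynomial dependence on $n$ grow like $N$ \cite{LJZHW,YGZ,EYS,KMY}.

The two gaps have a common cause. A network of size $\sqrt N$ in \cite{VYS} computes an address from its input and reads the table at that address. In high dimension, a point that is merely close to a sample does not reveal the address of that sample. The natural remedy is to compare the input with every sample, which seems to require at least $N$ neurons. This paper shows that it does not. Below, $\OO$ omits logarithmic factors.

First, we prove a general simulation theorem.

\begin{theorem}[Informal. See Section \ref{sec-vote}]
\label{th-m1}
Any weighted sum of $N$ Boolean formulas of size $s$ is computed, to any prescribed accuracy, by a network with width $12$ and $\OO(\sqrt N)\poly(s)$ parameters. The network can be constructed in polynomial time.
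\end{theorem}

The formulas may be unrelated, and all of them may contribute to the same output.

Second, we determine the dependence of robust memorization on $N$.

\begin{theorem}[Informal. See Section \ref{sec-rob}]
\label{th-m2}
(1) A dataset with $N$ samples and class separation $c$ can be memorized robustly, at any radius below $c/2$, with $\OO(\sqrt N)\poly(n)$ parameters.

(2) If the Euclidean radius is a fixed fraction of $c/2$, then $\OO(n^2\sqrt N)$ parameters are sufficient, and $\Omega(\sqrt{Nn})$ can be necessary.
\end{theorem}

Third, we show that one algorithm can be efficient, generalizable and of optimal size.

\begin{theorem}[Informal. See Section \ref{sec-gen}]
\label{th-m3}
There is a randomized polynomial-time memorization algorithm whose output on $N$ samples from $\D$ has
\[
\OO\big(n+\sqrt{\min\{N,S_\D\}}\big)
\]
parameters, and has error at most $\epsilon$ with high probability once $N$ reaches $\OO(S_\D/\epsilon)$. Neither bound can be improved in general, apart from logarithmic factors, even by inefficient algorithms.
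\end{theorem}

Finally, we estimate the memorization parameter complexity $N_\D$, the number of parameters needed to memorize all datasets drawn from $\D$. This was posed as a problem in \cite{YGZM}.

\begin{theorem}[Informal. See Section \ref{sec-nd}]
\label{th-m4}
(1) Every separated distribution satisfies $N_\D=\OO(n^2\sqrt{S_\D})$.

(2) The largest $N_\D$ at separation $c$ is the square root of the $c$-packing number of the cube, up to a factor polynomial in $n$ and an exponentially small change in $c$. It is linear in $n$ if $c^2>n/2$, and exponential in $n$ if $c^2\le(1/2-\beta)n$ for a fixed $\beta>0$.
\end{theorem}

\begin{remark}
Like those of \cite{VYS}, our networks have weights with many digits. This cannot be avoided, since $\sqrt N$ parameters must hold $N$ labels.
\end{remark}

\textbf{Main Contributions}.
\begin{itemize}
\item We show that a network can evaluate a sum over $N$ stored items with about $\sqrt N$ parameters.
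\item We reduce the cost of robust memorization from linear in $N$ to the optimal order $\sqrt N$.
\item We reduce the cost of efficient generalizable memorization from $O(N^2n)$ parameters to the optimal $\OO(n+\sqrt N)$.
\item We relate $N_\D$ to $S_\D$ and to the packing numbers of the cube.
\end{itemize}

\section{Related work}

\textbf{Memorization}.
Park et al.\ \cite{PLYS} memorized separated data with $\OO(N^{2/3})$ parameters, and Vardi et al.\ \cite{VYS} reached $\OO(\sqrt N)$. Both use bit extraction, which comes from lower bounds on the VC dimension \cite{BMM,BHLM}. Siegel \cite{Siegel} showed that some dependence on the separation is necessary. Yang and Yang \cite{YY} recently refined the trade-off between width and depth. These results concern the values of the network on the dataset itself.

\textbf{Robust Memorization}.
Let $\rho<1$ be the ratio of the robust radius to half the class separation. Li et al.\ \cite{LJZHW} gave an upper bound $\OO(Nn)$, and a lower bound $\Omega(\sqrt{Nn})$ for radii near the largest possible one. Yu, Gao and Zhang \cite{YGZ} reached every $\rho<1$ with size linear in $N$. Egosi et al.\ \cite{EYS} used random projections to reduce the width. The closest work is that of Kim, Moon and Yun \cite{KMY}. They obtain $\OO(\sqrt N)$ parameters when $\rho=O(1/(N\sqrt n))$. For fixed $\rho$, their upper bound is linear in $N$ and their lower bound is $\Omega(n\min\{N,n\}+\sqrt N)$. For polynomially bounded weights, Bubeck and Sellke \cite{BS} proved that smooth interpolation of noisy data requires over-parameterization. Our Theorem \ref{th-roblow} adapts their isoperimetric argument to unbounded weights.

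\textbf{Generalization Guarantee}.
We use the setting of \cite{YGZM}. The classifier behind our algorithm is a classical one: a union of balls around greedily selected samples, as in condensed nearest neighbor rules \cite{Hart,GKN} and set covering machines \cite{MST}. Its error is bounded by sample compression \cite{LW}. What is new is that a network can realize this classifier with the square root of the number of balls.

\textbf{Techniques}.
We use Barrington's branching programs \cite{Barrington} and random sign projections \cite{Achlioptas}. Carrying out many computations inside one integer by the Chinese remainder theorem is the idea of residue number systems \cite{Garner} and of batching in homomorphic encryption \cite{SV}. Voting over shifted grids to repair a discontinuous quantizer is standard in approximation theory; see \cite{LSYZ}. Our observation is that ReLU networks can perform such batched arithmetic at constant cost per step, and that all batches can share a single decoding.

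\section{Notation}

The symbols $O$ and $\Omega$ hide absolute constants, and $\poly$ denotes a polynomial with absolute degree and coefficients. In formal statements with sample size $N$, dimension $n$, separation $c$ and slack $\eta$, the symbol $\OO$ hides a factor $\poly(\log(2Nn/c),1/\eta)$. Norms are Euclidean unless stated otherwise. Running times refer to rational input and are measured in its bit-size. All other assertions also hold for real input.

\subsection{Neural network}

A network $\F:\R^n\to\R$ has hidden layers $X_l=\sigma(W_lX_{l-1}+b_l)$, where $X_0=x$ and $\sigma(t)=\max\{t,0\}$, followed by an affine output. Its width is the size of its largest hidden layer. The number of parameters $\para(\F)$ counts all entries of all weight matrices and bias vectors, \emph{including zeros}. Thus $\para(\F)\ge n$, and a network of width $w$ and depth $\Lambda$ has $O(nw+w^2\Lambda)$ parameters.

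Consecutive affine maps are merged without comment. One neuron copies a nonnegative number to the next layer. Two neurons compute $|t|=\sigma(t)+\sigma(-t)$, or the projection onto $[-1,1]$, namely $\clip(t)=\sigma(t+1)-\sigma(t-1)-1$.

\subsection{Data distribution}

For a distribution $\D$ on $[0,1]^n\times\{-1,1\}$, let $X_+$ and $X_-$ be the closed supports of its two classes. The accuracy of $\F$ is $A_\D(\F)=\Pr_{(x,y)\sim\D}(y\F(x)>0)$.

\begin{definition}[\cite{YGZM}]
For $0<c\le\sqrt n$, let $\D(n,c)$ be the set of distributions with $\dist(X_+,X_-)\ge c$. For $x\in X_\pm$, put $L(x)=\dist(x,X_\mp)$. Then $S_\D$ is the least number of closed balls of the form $B(z,L(z)/3.1)$, with $z\in X_+\cup X_-$, that cover $X_+\cup X_-$.
\end{definition}

If one class is empty, a constant network is perfect and our upper bounds are trivial.

The packing number $P(n,c)$ is the largest size of a subset of $[0,1]^n$ with pairwise distances at least $c$. Comparing volumes gives
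\begin{equation}
\label{eq-pack}
P(n,c)\le(1+2\sqrt n/c)^n .
\end{equation}

\subsection{Memorization neural network}

\begin{definition}
A network $\F$ \emph{memorizes} a dataset $\D_{tr}$ if $y\F(x)>0$ for all $(x,y)\in\D_{tr}$. It does so \emph{robustly with radius $r$} if $y\F(x')>0$ whenever $(x,y)\in\D_{tr}$, $x'\in\R^n$ and $\|x'-x\|\le r$. The dataset has \emph{separation $c$} if samples with different labels are at distance at least $c$.
\end{definition}

\begin{definition}[\cite{YGZM}]
The \emph{memorization parameter complexity} $N_\D$ is the least $W$ such that, for every $N$, an i.i.d.\ dataset $\D_{tr}\sim\D^N$ is almost surely memorized by some network with at most $W$ parameters.
\end{definition}

\section{Networks that consult every stored sample}
\label{sec-vote}

This section contains the two constructions on which all later upper bounds rest.

\subsection{Weighted votes with a square-root number of parameters}

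A formula is a tree of binary AND and OR gates and NOT gates, and its size is its number of nodes. We encode $u\in\{0,1\}^k$ by the real number $\langle u\rangle=\sum_{i=1}^ku_i2^{-i}$, which is a linear function of $u$.

\begin{theorem}
\label{th-vote}
Let $f_1,\dots,f_N:\{0,1\}^k\to\{0,1\}$ be formulas of size at most $s$, where $k\le s$. Let $\alpha_1,\dots,\alpha_N\in[-1,1]$ and $\epsilon\in(0,1)$. There is a network $\G:\R\to\R$ with width $12$ and depth $\sqrt N\log(2N/\epsilon)\poly(s)$ such that
\[
\Big|\G(\langle u\rangle)-\sum_{j=1}^N\alpha_jf_j(u)\Big|\le\epsilon\qquad\text{for all }u\in\{0,1\}^k .
\]
It can be constructed in deterministic polynomial time.
\end{theorem}

\textbf{Proof Idea.}
\textit{Each formula is a product of $5\times5$ matrices selected by input bits. Arrange the formulas in $\sqrt N$ rows and $\sqrt N$ columns, and give each column its own modulus. By the Chinese remainder theorem, one product of integer matrices evaluates a whole row. Multiplication by a long integer is a single weight, so a row costs $\poly(s)$ parameters. Decoding each row would cost about $N$ in total. Instead, we add the rows while they are still encoded, with coefficients that make the desired vote the fractional part of the sum. One decoding, of length about $\sqrt N$, then suffices. The proof is in Appendix \ref{app-vote}.}

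\begin{remark}
The exponent $1/2$ is optimal by Lemma \ref{lem-count}, because the $f_j$ can be the indicators of $N$ strings. The theorem applies, for example, to ensembles of $N$ small decision trees, and to kernel machines with $N$ support vectors whenever the digits of the kernel are computed by small formulas.
\end{remark}

\subsection{Unions of balls}

The next theorem holds at every real input. No exceptional set is removed.

\begin{theorem}
\label{th-ball}
Let $\|\cdot\|$ be the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Let $a_1,\dots,a_N\in[0,1]^n$, $r_1,\dots,r_N\ge0$ and $\tau\in(0,1)$. There is a network $\F$ with width $O(n^2)$ and depth $\sqrt N\poly(n,\log(2N/\tau))$ such that, for all $x\in[0,1]^n$:

(1) $\F(x)\ge1$ if $\|x-a_j\|\le r_j$ for some $j$;

(2) $\F(x)\le-1$ if $\|x-a_j\|\ge r_j+\tau$ for all $j$.

It can be constructed in deterministic polynomial time.
\end{theorem}

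\textbf{Proof Idea.}
\textit{After the input is rounded, membership in a ball is a small formula, so Theorem \ref{th-vote} counts the balls that contain the input. A continuous network cannot round every input. We therefore use $2n+1$ shifted grids, of which at most $n$ can fail at any point, and take a majority. The proof is in Appendix \ref{app-ball}.}

\section{Number of parameters for robust memorization}
\label{sec-rob}

We now show that robustness does not change the exponent of $N$.

\begin{theorem}
\label{th-rob}
Let $\D_{tr}\subset[0,1]^n\times\{-1,1\}$ have $N$ samples, both labels, and separation $c$.

(1) For the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm and any $r<c/2$, a robust memorization network with radius $r$ and
\[
\sqrt N\poly\Big(n,\log\frac{2Nn}{c-2r}\Big)
\]
parameters can be constructed in deterministic polynomial time.

(2) For the $\ell_2$ norm, $\eta\in(0,1)$ and $r\le(1-\eta)c/2$, there is a robust memorization network with radius $r$ and $\OO(n^2\sqrt N)$ parameters. Only $\OO(n^2+n\sqrt N)$ of them are nonzero.
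\end{theorem}

\textbf{Proof Idea.}
\textit{Part (1) is Theorem \ref{th-ball} for the positive samples. For (2), apply that theorem after a random projection to logarithmic dimension. One projection can be defeated by a chosen perturbation, but a majority of about $n$ independent projections is correct everywhere. The proof is in Appendix \ref{app-rob}.}

Some polynomial in $n$ must multiply $\sqrt N$, even when the radius is a small fixed fraction of the separation.

\begin{theorem}
\label{th-roblow}
Let $\rho\in(0,1)$, $c=\sqrt{n/3}$, and let $N$ be even with $2\le N\le e^{n/36}$. There is a dataset with $N$ samples and separation $c$ for which every robust memorization network with Euclidean radius $\rho c/2$ has $\Omega(\rho^2\sqrt{Nn})$ parameters.
\end{theorem}

\textbf{Proof Idea.}
\textit{By concentration of measure, a fixed classifier is robust on a random dataset with probability $e^{-\Omega(\rho^4Nn)}$. Networks with $W$ parameters compute only $2^{O(W^2)}$ classifiers on the Boolean cube. The proof is in Appendix \ref{app-low}.}

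\section{Efficient and generalizable memorization of optimal size}
\label{sec-gen}

Generalization asks for correctness at most points rather than at all points of a ball. We will see that the dimension then costs only an additive term. Our bounds use the following quantity.

\begin{definition}
\label{def-K}
Let $\D\in\D(n,c)$ and $\eta\in(0,1)$. Define $K_\D=K_\D(\eta)$ as the greatest length of a sequence $a_1,a_2,\ldots\in X_+$ with $\|a_j-a_i\|>(1-\eta)L(a_i)$ for all $i<j$. If a class is empty, put $K_\D=S_\D=1$.
\end{definition}

\begin{proposition}
\label{prop-K}
We have $K_\D\le P(n,(1-\eta)c)$. If $\eta\le1/21$, then also $K_\D\le S_\D$.
\end{proposition}

\begin{theorem}
\label{th-gen}
For each rational $\eta\in(0,1)$ there is a randomized algorithm $\Alg$ with the following properties. It is given only $\eta$ and the dataset.

(1) On every dataset without contradictory labels, $\Alg$ outputs a memorization network, in expected time polynomial in $1/\eta$ and the input size.

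(2) If $\D\in\D(n,c)$ and $\D_{tr}\sim\D^N$, then almost surely
\[
\para(\Alg(\D_{tr}))=\OO\big(n+\sqrt{\min\{N,K_\D\}}\big).
\]

(3) There is an absolute constant $C_0$ such that, for all $\epsilon,\delta\in(0,1)$ and
\[
N\ge \frac{C_0}{\epsilon}\Big(K_\D\ln\frac2\epsilon+\ln\frac2\delta\Big),
\]
we have $A_\D(\Alg(\D_{tr}))\ge1-\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\textbf{Proof Idea.}
\textit{Cover the positive samples greedily by balls that stay away from the negative samples. At most $K_\D$ balls are used. Project to dimension $O(\eta^{-2}\log N)$ and realize the union of the projected balls by Theorem \ref{th-ball}. The network is determined by the projection and at most $2K_\D$ samples, so it generalizes. The theorem and Proposition \ref{prop-K} are proved in Appendix \ref{app-gen}.}

The bounds in (2) and (3) are tight up to logarithmic factors. The next theorem, proved in Appendix \ref{app-low}, follows from standard arguments.

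\begin{theorem}
\label{th-low}
Fix $K\ge2$ points of $[0,1]^n$ with pairwise distances at least $c$, and consider the distributions in $\D(n,c)$ supported on them. These satisfy $K_\D,S_\D\le K$.

(1) For $\epsilon\le1/8$, any algorithm that reaches accuracy $1-\epsilon$ on each of them with probability $0.99$ needs $\Omega(K/\epsilon)$ samples.

(2) For one of them, every network with accuracy at least $7/8$ has $\Omega(n+\sqrt K)$ parameters.
\end{theorem}

\begin{remark}
Theorem \ref{th-gen} is consistent with the negative results of \cite{YGZM}. Their Theorem 5.1 excludes a fixed width, whereas our width is $O(\eta^{-4}\log^2(2N))$. Their Theorem 6.5 concerns outputs with at most $N_\D$ parameters, and $N_\D$ may be much smaller than $\sqrt{K_\D}$ for an individual distribution.
\end{remark}

\section{Estimate of the memorization parameter complexity}
\label{sec-nd}

Let $N^*(n,c)$ be the largest value of $N_\D$ over $\D\in\D(n,c)$.

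\begin{theorem}
\label{th-nd}
(1) Every $\D\in\D(n,c)$ satisfies $N_\D\le n^2\sqrt{S_\D}\,\poly(\log(2nS_\D/c))$.

(2) For every $\tau\in(0,1)$ with $\tau\le c/2$,
\[
\Omega\big(n+\sqrt{P(n,c)}\big)\ \le\ N^*(n,c)\ \le\ \sqrt{P(n,c-\tau)}\,\poly(n,\log(2/\tau)).
\]
\end{theorem}

\textbf{Proof Idea.}
\textit{A maximal packing of the positive class gives balls that cover it and avoid the negative class. Their union is realized by the constructions of Sections \ref{sec-vote} and \ref{sec-rob}. The theorem and the next corollary are proved in Appendix \ref{app-nd}.}

\begin{corollary}
\label{cor-nd}
(1) If $c^2>n/2$, every $\D\in\D(n,c)$ is linearly separable, and $N^*(n,c)=O(n)$.

(2) If $c^2\le(1/2-\beta)n$ with $\beta>0$, then $N^*(n,c)=\Omega(e^{\beta^2n})$.

(3) Let $A(n,d)$ be the largest size of a binary code of length $n$ and distance $d$, where $1\le d\le n$. Among distributions with inputs in $\{0,1\}^n$ and classes at Hamming distance at least $d$, the largest $N_\D$ lies between $\Omega(\sqrt{A(n,d)})$ and $\sqrt{A(n,d)}\poly(n)$.
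\end{corollary}

\begin{remark}
The threshold $c^2=n/2$ is the Plotkin threshold of coding theory. Part (3) determines the worst-case $N_\D$ up to a polynomial factor without requiring the value of $A(n,d)$. The examples in \cite[Corollary 6.4]{YGZM} use about $2^{n/\lceil c^2\rceil}$ points, which is a constant when $c^2$ is proportional to $n$. Part (2) shows that the curse of dimensionality persists in this range.
\end{remark}

\section{Conclusion}

A deep ReLU network can compare its input with $N$ stored samples using about $\sqrt N$ parameters. As a result, the size that is optimal for memorization also suffices, up to logarithmic factors, for the generalization guarantee of \cite{YGZM} and a polynomial-time construction. Up to a polynomial in the dimension, it suffices for robustness at every feasible radius.

\textbf{Limitation and future work.}
We do not settle Conjecture 6.7 of \cite{YGZM}, which says that, if $P\ne NP$, no efficient algorithm generalizes from about $N_\D^2$ samples on each individual distribution. Our sample bound is optimal in terms of $S_\D$, which can be much larger than $N_\D^2$. For robust memorization at a fixed relative radius, the factor multiplying $\sqrt N$ lies between $\sqrt n$ and $n^2$, and its true order is open. We have not optimized the logarithmic factors. Finally, our networks require exact arithmetic on long numbers, so the results do not apply to fixed-precision weights or describe what gradient descent finds.

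\newpage
\appendix

\section{Proof of Theorem \ref{th-vote}}
\label{app-vote}

If $\alpha_j<0$, then $\alpha_jf_j=\alpha_j+|\alpha_j|(1-f_j)$. By negating formulas and changing the output bias, we may assume that all $\alpha_j\in[0,1]$. By adding terms of weight zero, we may assume that $N=T^2$. Index the terms by pairs $(r,q)\in[T]\times[T]$, with row $r$ and column $q$. The proof has three parts.

\subsection{Formulas as matrix products}

The following lemma combines Spira's balancing theorem (see \cite{Wegener}) with Barrington's theorem.

\begin{lemma}[\cite{Barrington}]
From a formula of size $s$ one can compute in polynomial time a list of $\poly(s)$ instructions with the following property. Each instruction reads one variable and, according to its value, selects one of two permutations of $\{1,\dots,5\}$. The product of the selected permutations is the cycle $(1\,2\,3\,4\,5)$ if the formula is true, and the identity otherwise.
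\end{lemma}

Extend $u$ periodically by $u_{t+k}=u_t$. By inserting instructions that always select the identity, we arrange that the $t$-th instruction reads $u_t$. This multiplies the length by at most $k$. Pad all lists to a common length $\ell=\poly(s)$ divisible by $k$. We obtain $5\times5$ permutation matrices $A_{r,q,t,b}$, for $t\in[\ell]$ and $b\in\{0,1\}$, with
\begin{equation}
\label{eq-bp}
f_{r,q}(u)=e_2^\top A_{r,q,\ell,u_\ell}\cdots A_{r,q,1,u_1}e_1 .
\end{equation}

\subsection{The vote as a fractional part}

Let $m_q$ be the least power of the $q$-th prime that is at least $2N^2/\epsilon$, and put $M=m_1\cdots m_T$. The $m_q$ are pairwise coprime. The $q$-th prime is at most $(q+1)^2$, so $\log M=O(T\log(2N/\epsilon))$.

Applying the Chinese remainder theorem to each entry, choose integer matrices $\Theta_{r,t,b}$ with entries in $[0,M)$ such that
\[
\Theta_{r,t,b}\equiv A_{r,q,t,b}\pmod{m_q}\qquad\text{for all }q\in[T].
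\]
Define the integers
\[
Z_r(u)=e_2^\top\Theta_{r,\ell,u_\ell}\cdots\Theta_{r,1,u_1}e_1 .
\]
Put $H=(5M)^\ell$. Applying any $t\le\ell$ of these matrices to $e_1$ gives a vector with entries in $[0,H]$. By \eqref{eq-bp},
\begin{equation}
\label{eq-cong}
Z_r(u)\equiv f_{r,q}(u)\pmod{m_q}\qquad\text{for all }r,q .
\end{equation}
Now set
\[
\beta_{r,q}=\frac1{m_q}\Big\lfloor\frac{\alpha_{r,q}m_q}{2N}\Big\rfloor,\qquad
\gamma_r=\sum_{q=1}^T\beta_{r,q},\qquad
Z(u)=\sum_{r=1}^T\gamma_rZ_r(u).
\]

\begin{lemma}
\label{lem-frac}
For all $u$ we have $0\le Z(u)\le H$ and
$\big|2N\dist(Z(u),\Z)-\sum_{r,q}\alpha_{r,q}f_{r,q}(u)\big|\le\epsilon$.
\end{lemma}

\begin{proof}
Each $\beta_{r,q}$ lies in $[0,1/(2N)]$, so their sum is at most $1/2$. This gives the first claim. Since $m_q\beta_{r,q}$ is an integer, \eqref{eq-cong} shows that $\beta_{r,q}(Z_r(u)-f_{r,q}(u))$ is an integer. Summing over $r$ and $q$ gives
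\[
Z(u)-\sum_{r,q}\beta_{r,q}f_{r,q}(u)\in\Z .
\]
The subtracted sum lies in $[0,1/2]$, so it equals $\dist(Z(u),\Z)$. Finally, $|2N\beta_{r,q}-\alpha_{r,q}|\le2N/m_q\le\epsilon/N$ for each of the $N$ terms.
\end{proof}

\subsection{Construct the network}

\textbf{Computing $Z(u)$.}
The network keeps nonnegative registers $z\in\R$, $v\in\R^5$ and $Y\in\R$. Initially $z=\langle u\rangle$, $v=e_1$ and $Y=0$. For each row $r$ in turn, and for $t=1,\dots,\ell$, we use two layers. Before step $t$, we will have $z=\langle u_t\cdots u_{t+k-1}\rangle$.

The first layer copies the seven registers and uses two more neurons to compute
\[
b=\sigma\big(2^k(z-\tfrac12)+1\big)-\sigma\big(2^k(z-\tfrac12)\big).
\]
If $u_t=1$, then $z\ge1/2$ and $b=1$. If $u_t=0$, then $z\le1/2-2^{-k}$ and $b=0$. So $b=u_t$.

The second layer copies $Y$ and computes
\[
z\leftarrow\sigma(2z-b+2^{-k}b),\qquad
v\leftarrow\sigma\big(\Theta_{r,t,0}v-Hb\one\big)+\sigma\big(\Theta_{r,t,1}v-H(1-b)\one\big).
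\]
This takes $1+1+10=12$ neurons. The first update rotates the digits of $z$, which maintains the invariant. Both $\Theta_{r,t,0}v$ and $\Theta_{r,t,1}v$ have entries in $[0,H]$, so the second update is $v\leftarrow\Theta_{r,t,u_t}v$.

After $\ell$ steps, $v_2=Z_r(u)$, and $z=\langle u\rangle$ because $k$ divides $\ell$. We then apply the affine update $Y\leftarrow Y+\gamma_rv_2$, $v\leftarrow e_1$, and start the next row. After $2T\ell$ layers, $Y=Z(u)$.

\textbf{Computing the distance to $\Z$.}
Let $B=\lceil\log_2H\rceil$. For $i=B-1,\dots,0$, use one layer to compute $Y\leftarrow|Y-2^i|$. This maps $[0,2^{i+1}]$ into $[0,2^i]$ and preserves the distance to $\Z$. At the end $Y\in[0,1]$, and the output
\[
2N\big(\tfrac12-|Y-\tfrac12|\big)
\]
equals $2N\dist(Z(u),\Z)$. Lemma \ref{lem-frac} gives the required accuracy.

\textbf{Size and running time.}
The width is $12$, and the depth is $2T\ell+B+O(1)=O(\ell\sqrt N\log(2N/\epsilon))$. Apart from the output bias, all weights are rational numbers with $O(B)$ bits, obtained by integer arithmetic and Chinese remaindering. So the construction takes polynomial time. \qed

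\section{Proof of Theorem \ref{th-ball}}
\label{app-ball}

We may assume that $r_j\le n$, since a ball of radius $n$ with center in the cube already contains the cube. Choose $p=O(\log(2n/\tau))$ so that $h=2^{1-p}$ satisfies $nh\le\tau/8$. A string $u=(u_{i,t})_{i\in[n],t\in[p]}$ of $k=np$ bits represents the point $\tilde x(u)\in(h\Z)^n$ with coordinates $\tilde x_i=2\sum_tu_{i,t}2^{-t}$.

\subsection{Data quantization}

\begin{lemma}
\label{lem-quant}
There are networks $Q_0,\dots,Q_{2n}:\R^n\to\R$ of width $O(n)$ and depth $O(p)$ with the following property. For every $x\in[0,1]^n$, at least $n+1$ of them output a code $\langle u\rangle$ with $\|\tilde x(u)-x\|_\infty\le h$.
\end{lemma}

\begin{proof}
Let $\mu=2^{-p}/(2n+1)$. Call a real number \emph{bad} if it lies in $(g-\mu,g)$ for some $g\in2^{-p}\Z$. Suppose that $y_0\in[0,1)$ is not bad. For $t=1,\dots,p$, compute
\[
b_t=\sigma\Big(\frac{y_{t-1}-2^{-t}}{\mu}+1\Big)-\sigma\Big(\frac{y_{t-1}-2^{-t}}{\mu}\Big),\qquad y_t=y_{t-1}-b_t2^{-t}.
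\]
By induction, $y_{t-1}\in[0,2^{1-t})$ and $y_{t-1}-y_0\in2^{-p}\Z$. Thus $y_{t-1}\notin(2^{-t}-\mu,2^{-t})$, so $b_t$ is $1$ when $y_{t-1}\ge2^{-t}$ and $0$ otherwise. Hence $b_1,\dots,b_p$ are the first binary digits of $y_0$.

The network $Q_s$ applies this procedure in parallel to the numbers $x_i/2+s\mu\in[0,1)$, for $i\in[n]$. One more register accumulates the code $\langle u\rangle$ of all the digits. If none of these $n$ numbers is bad, then $|\tilde x_i/2-x_i/2|\le2^{-p}$ for all $i$, since the shift adds less than $2^{-p}$ and the truncation removes less than $2^{-p}$.

For fixed $i$, the $2n+1$ numbers $x_i/2+s\mu$ are equally spaced modulo $2^{-p}$, with spacing $\mu$. So at most one of them is bad. Therefore at most $n$ values of $s$ have a bad coordinate.
\end{proof}

\subsection{Label determination}

Round $a_j$ to a point $\tilde a_j\in(h\Z)^n$ with $\|\tilde a_j-a_j\|_\infty\le h$. Choose $\tilde r_j\in h\Z$ in the interval $[r_j+\tau/4,r_j+\tau/2]$. Let
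\[
f_j(u)=1\quad\Longleftrightarrow\quad\|\tilde x(u)-\tilde a_j\|\le\tilde r_j .
\]
After division by $h$, and squaring in the Euclidean case, this is a condition on integers with $O(p)$ bits. It is evaluated by a bounded number of rounds of subtraction, absolute value, multiplication, iterated addition, comparison and conjunction. Each of these has explicit circuits of fan-in two and logarithmic depth \cite[Chapter 3]{Wegener}. So $f_j$ has a formula of size $\poly(n,p)$, computable in polynomial time.

Let $\G$ be the network of Theorem \ref{th-vote} for these formulas, with all $\alpha_j=1$ and $\epsilon=1/4$. Define
\[
\F(x)=\sum_{s=0}^{2n}\clip\big(4\G(Q_s(x))-2\big),
\]
with the summands computed in parallel. The width and depth are as claimed.

Fix $x\in[0,1]^n$, and let $s$ be one of the at least $n+1$ indices given by Lemma \ref{lem-quant}, with $Q_s(x)=\langle u\rangle$. In each of the three norms, $\|\tilde x(u)-\tilde a_j\|$ differs from $\|x-a_j\|$ by at most $2nh\le\tau/4$.

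In case (1), some $f_j(u)=1$, so $\G(\langle u\rangle)\ge3/4$ and the $s$-th summand is $1$. In case (2), $\|\tilde x(u)-\tilde a_j\|\ge r_j+3\tau/4>\tilde r_j$ for all $j$, so $\G(\langle u\rangle)\le1/4$ and the summand is $-1$. The remaining at most $n$ summands lie in $[-1,1]$. This proves both assertions. \qed

\section{Proof of Theorem \ref{th-rob}}
\label{app-rob}

\subsection{Data projection}

Fix $\eta\in(0,1)$. A \emph{ball system} is a list $(a_j,L_j)_{j\in[K]}$ with $a_j\in[0,1]^n$ and $0<L_j\le\sqrt n$. Put $\lambda=\min_jL_j$, and define
\begin{align*}
X^{\rm in}&=\{x\in[0,1]^n:\|x-a_j\|\le(1-\eta)L_j\text{ for some }j\},\\
X^{\rm out}&=\{x\in[0,1]^n:\|x-a_j\|\ge L_j\text{ for all }j\}.
\end{align*}

Let $m$ be a perfect square. A \emph{sign projection} is an $m\times n$ matrix $\Pi$ with entries $\pm1/\sqrt m$. It is \emph{faithful on $v$} if $\big|\|\Pi v\|-\|v\|\big|\le\frac\eta4\|v\|$. For independent uniform signs, $v\ne0$ and $\xi\in(0,1)$, the probability that $\big|\|\Pi v\|^2-\|v\|^2\big|>\xi\|v\|^2$ is at most $2\exp(-\frac m2(\frac{\xi^2}2-\frac{\xi^3}3))$ \cite{Achlioptas}. In particular,
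\begin{equation}
\label{eq-jl}
\Pr(\Pi\text{ is not faithful on }v)\le2e^{-\eta^2m/192}.
\end{equation}

\begin{lemma}
\label{lem-sketch}
To each ball system and sign projection $\Pi$ one can assign a network $\F_\Pi$ of width $O(m^2)$ and depth $\sqrt K\poly(m,\log\frac{2Kn}{\eta\lambda})$ with the following property. Let $x,x'\in[0,1]^n$ satisfy $\|x-x'\|\le\omega:=\eta\lambda/(8\sqrt n)$, and let $\Pi$ be faithful on $x'-a_j$ for all $j$. Then $\F_\Pi(x)\ge1$ if $x'\in X^{\rm in}$, and $\F_\Pi(x)\le-1$ if $x'\in X^{\rm out}$.

The assignment is deterministic. It takes polynomial time when $\eta$, $a_j$ and $L_j^2$ are rational.
\end{lemma}

\begin{proof}
By a fixed rounding rule, choose rational numbers
\[
r_j\in\big[(1-\tfrac{5\eta}8)L_j,\,(1-\tfrac\eta2)L_j\big],\qquad \tau\in\big[\tfrac{\eta\lambda}{16},\,\tfrac{\eta\lambda}8\big].
\]
The matrix $\Pi$ maps $[0,1]^n$ into $[-n,n]^m$. Apply Theorem \ref{th-ball} on this cube, rescaled to $[0,1]^m$, with centers $\Pi a_j$, radii $r_j$ and tolerance $\tau$. Let $\F_\Pi$ be the resulting network composed with $\Pi$.

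The Frobenius norm of $\Pi$ is $\sqrt n$, so $\|\Pi(x-x')\|\le\eta\lambda/8$. If $\|x'-a_j\|\le(1-\eta)L_j$, then
\[
\|\Pi(x-a_j)\|\le(1+\tfrac\eta4)(1-\eta)L_j+\tfrac\eta8L_j\le(1-\tfrac{5\eta}8)L_j\le r_j .
\]
If $\|x'-a_j\|\ge L_j$, then
\[
\|\Pi(x-a_j)\|\ge(1-\tfrac\eta4)L_j-\tfrac\eta8L_j\ge r_j+\tau .
\]
The lemma now follows from Theorem \ref{th-ball}.
\end{proof}

\begin{lemma}
\label{lem-all}
For each ball system there is a network that is positive on $X^{\rm in}$ and negative on $X^{\rm out}$. It has at most $n^2\sqrt K\,E$ parameters, of which at most $(n^2+n\sqrt K)E$ are nonzero, where $E=\poly(\log(2Kn/\lambda),1/\eta)$.
\end{lemma}

\begin{proof}
Let $m$ be the least perfect square that is at least $192\eta^{-2}\ln(20K)$. By \eqref{eq-jl}, for fixed $x'$, a random $\Pi$ is faithful on all $x'-a_j$ with probability at least $0.9$. In that case call it \emph{good for $x'$}.

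Take a maximal $\omega$-separated subset of $X^{\rm in}$ and one of $X^{\rm out}$. By \eqref{eq-pack}, together they have at most $2(1+2\sqrt n/\omega)^n$ points. Draw $\Pi_1,\dots,\Pi_J$ independently. By Hoeffding's inequality, the probability that at most half are good for a given point is at most $e^{-0.32J}$. So for some $J=O(n\log\frac{2n}{\eta\lambda})$ there is a choice in which each of these points has a strict majority of good projections. Fix this choice and put
\[
\F(x)=\sum_{i=1}^J\clip(\F_{\Pi_i}(x)).
\]
Each $x\in X^{\rm in}$ is within $\omega$ of a chosen point of $X^{\rm in}$. By Lemma \ref{lem-sketch}, more than half of the summands equal $1$, so $\F(x)>0$. In the same way, $\F<0$ on $X^{\rm out}$.

Let $w=O(m^2)$ and $\Lambda$ bound the width and depth of the summands. Computing them in parallel takes $O(Jwn+J^2w^2\Lambda)$ parameters, of which $O(Jwn+Jw^2\Lambda)$ are nonzero.
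\end{proof}

\subsection{The proof of Theorem \ref{th-rob}}

Since $r<c/2\le n$, the map $x\mapsto(x+n\one)/(2n+1)$ sends all the balls of radius $r$ into the unit cube. It divides $c$ and $r$ by $2n+1$, which affects only the logarithmic factors. So we may assume that the balls lie in $[0,1]^n$. Let the $a_j$ be the positive samples. A point within $r$ of a negative sample is at distance at least $c-r$ from every $a_j$.

For (1), apply Theorem \ref{th-ball} with $r_j=r$ and $\tau=\min\{c-2r,1/2\}$.

For (2), apply Lemma \ref{lem-all} with $L_j=c-r$. Since $L_j\ge c/2$, we have $r\le(1-\eta)L_j$. Thus the positive balls lie in $X^{\rm in}$ and the negative balls lie in $X^{\rm out}$. \qed

\section{Proof of Theorem \ref{th-gen}}
\label{app-gen}

\subsection{Proof of Proposition \ref{prop-K}}

Consider a sequence as in Definition \ref{def-K}. Since $L(a_i)\ge c$, its pairwise distances exceed $(1-\eta)c$. This proves the first bound.

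Suppose that $a_i$ and $a_j$, with $i<j$, lie in the same ball $B(z,L(z)/3.1)$ of a cover defining $S_\D$. Then $z\in X_+$, and $L(a_i)\ge L(z)-\|a_i-z\|\ge2.1L(z)/3.1$. Hence
\[
\|a_j-a_i\|\le\frac{2L(z)}{3.1}\le\frac{20}{21}L(a_i).
\]
This is impossible when $\eta\le1/21$. So each ball contains at most one term, and $K_\D\le S_\D$. \qed

\subsection{The algorithm}

If all samples have the same label, output that constant. Otherwise proceed as follows.

\textbf{Step 1.} For each positive sample $a$, let $L_{tr}(a)$ be its distance to the nearest negative sample. Scan the positive samples. Select $a$ as a center if $\|a-a'\|>(1-\eta)L_{tr}(a')$ for every center $a'$ selected earlier. The pairs $(a,L_{tr}(a))$ of the selected centers, sorted lexicographically, form a ball system.

\textbf{Step 2.} Let $m$ be the least perfect square that is at least $192\eta^{-2}\ln(20N^2)$. Draw independent sign projections $\Pi_1,\Pi_2,\dots$ until some $\Pi_t$ is faithful on all differences of samples.

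\textbf{Step 3.} Output the network $\F_{\Pi_t}$ of Lemma \ref{lem-sketch}.

\subsection{Efficiency and generalization guarantee}

\textbf{Proof of (1).}
By Step 1, every positive sample lies in $X^{\rm in}$ and every negative sample lies in $X^{\rm out}$. Lemma \ref{lem-sketch} with $x=x'$ shows that the output memorizes the dataset. By \eqref{eq-jl}, each draw in Step 2 succeeds with probability at least $0.9$. All comparisons of distances can be made on their squares, which are rational. Also $\log(1/\lambda)$ is at most polynomial in the input size. So the expected running time is polynomial.

\textbf{Proof of (2).}
Almost surely, all samples lie in the supports of their classes. Then $L_{tr}(a)\ge L(a)\ge c$. So the centers, in order of selection, satisfy the condition of Definition \ref{def-K}, and their number $K$ is at most $\min\{N,K_\D\}$. The output has width $O(m^2)=\OO(1)$ and depth $\OO(\sqrt K)$. Hence it has $\OO(n+\sqrt K)$ parameters.

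\textbf{Proof of (3).}
Regard the whole sequence $\Pi_1,\Pi_2,\dots$ as drawn in advance, independently of the data. For a nonempty index set $I\subset[N]$ and $t\ge1$, define a network $\F_{I,t}$ from the samples indexed by $I$. If they have only one label, it is that constant. Otherwise, form the sorted ball system whose centers are the positive samples in $I$, with each $L_j$ equal to the distance to the nearest negative sample in $I$. Let $\F_{I,t}$ be the network $\F_{\Pi_t}$ for this system.

Almost surely, the output of the algorithm is $\F_{I,t}$ for some $I$ with $|I|\le2K_\D$. Indeed, take the selected centers and one nearest negative sample for each, and let $t$ be the successful draw. In the one-label case, take a single sample and $t=1$. Put $t_0=\lceil\log_2(2/\delta)\rceil$. Then $t\le t_0$ with probability at least $1-\delta/2$.

For fixed $I$ and $t$, the samples outside $I$ are independent of $\F_{I,t}$. So the probability that $\F_{I,t}$ memorizes the dataset and has error greater than $\epsilon$ is at most $e^{-\epsilon(N-|I|)}$. Write $k=2K_\D$, and note that $k\le N$ if $C_0$ is large. The probability that this happens for some $|I|\le k$ and $t\le t_0$ is at most
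\[
t_0\Big(\frac{eN}k\Big)^ke^{-\epsilon(N-k)}\le t_0\exp\Big(-\frac{\epsilon N}2+k\ln\frac2\epsilon+k\Big).
\]
Here we used $\ln(ex)\le\frac\epsilon2x+\ln\frac2\epsilon$ with $x=N/k$. For a large enough absolute constant $C_0$, the right side is at most $\delta/2$. The output always memorizes the dataset, so (3) follows. \qed

\section{Proofs of Theorems \ref{th-roblow} and \ref{th-low}}
\label{app-low}

We use Warren's bound in the following form \cite{GJ}: if $J\ge W$, then $J$ polynomials of degree at most $d$ in $W$ real variables have at most $(8edJ/W)^W$ sign vectors in $\{-,0,+\}^J$. The next lemma is the standard consequence.

\begin{lemma}
\label{lem-count}
There is an absolute constant $C$ such that, on any $M$ points, the networks with at most $W$ parameters produce at most $2^{CW(W+\log_2M)}$ sign vectors.
\end{lemma}

\begin{proof}
The hidden widths sum to at most $W$, so there are at most $2^W$ architectures. Fix one. For each point and each set of neurons declared active, every pre-activation and the output are polynomials of degree at most $W$ in the parameters. There are at most $M2^W(W+1)$ such polynomials. Their signs determine the true activation patterns, layer by layer, and hence the signs of the outputs. Apply Warren's bound.
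\end{proof}

\begin{proof}[Proof of Theorem \ref{th-roblow}]
Let $\nu$ be the uniform measure on $\{0,1\}^n$. Sets $A$ and $B$ at Hamming distance at least $t$ satisfy
\begin{equation}
\label{eq-iso}
\nu(A)\nu(B)\le e^{-t^2/n}.
\end{equation}
Indeed, let $a$ be the mean Hamming distance to a nonempty $A$. McDiarmid's inequality gives $\nu(A)\le e^{-2a^2/n}$ and $\nu(B)\le e^{-2\max\{t-a,0\}^2/n}$, and \eqref{eq-iso} follows.

Draw $N/2$ positive and $N/2$ negative samples independently from $\nu$. By Hoeffding's inequality, the dataset has separation $\sqrt{n/3}$ with probability at least $1-\frac14N^2e^{-n/18}\ge3/4$.

Put $t=(\rho c/2)^2=\rho^2n/12$, and fix a sign vector on $\{0,1\}^n$. Let $A$ be the set of vertices whose Hamming ball of radius $\lfloor t\rfloor$ is entirely positive, and define $B$ likewise with negative signs. Their distance is at least $2\lfloor t\rfloor+1\ge t$. A network with this sign vector can be robust only if all positive samples lie in $A$ and all negative samples lie in $B$. By \eqref{eq-iso}, this has probability at most $e^{-\rho^4Nn/288}$.

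Suppose that $W$ parameters suffice for all separated datasets of this form. Since $W\ge n$, Lemma \ref{lem-count} with $M=2^n$ gives $3/4\le2^{2CW^2}e^{-\rho^4Nn/288}$. Hence $W=\Omega(\rho^2\sqrt{Nn})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-low}]
Every labeling of the $K$ points, with any marginal distribution, belongs to $\D(n,c)$. These labelings form a class of VC dimension $K$. Learning such a class to error $\epsilon\le1/8$ with confidence $0.99$ requires $\Omega((K-1)/\epsilon)$ samples \cite{EHKV}. This proves (1).

For (2), take the uniform marginal. One sign vector has accuracy at least $7/8$ for at most $\sum_{i\le K/8}\binom Ki\le2^{0.55K}$ labelings. If $W$ parameters suffice for every labeling, then Lemma \ref{lem-count} gives $CW(W+\log_2K)\ge0.45K$. Thus $W=\Omega(\sqrt K)$. Also $W\ge n$.
\end{proof}

\section{Proofs of Theorem \ref{th-nd} and Corollary \ref{cor-nd}}
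\label{app-nd}

A network that is positive on $X_+$ and negative on $X_-$ almost surely memorizes every dataset drawn from $\D$. So its size bounds $N_\D$ from above. Conversely, if $\D$ has finite support, a large dataset contains the whole support with positive probability. So some network with at most $N_\D$ parameters has accuracy $1$.

\begin{proof}[Proof of Theorem \ref{th-nd}]
(1) Let $\eta=1/21$, and take a longest sequence $a_1,\dots,a_K$ as in Definition \ref{def-K}. By Proposition \ref{prop-K}, $K\le S_\D$. Consider the ball system $(a_j,L(a_j))$. We have $X_+\subset X^{\rm in}$, because otherwise the sequence could be extended. We have $X_-\subset X^{\rm out}$ by the definition of $L$. Apply Lemma \ref{lem-all}, noting that $\lambda\ge c$.

(2) The lower bound is Theorem \ref{th-low}(2) with $K=P(n,c)$. For the upper bound, take a maximal subset $\{a_j\}$ of $X_+$ with pairwise distances at least $c-\tau$. It has at most $P(n,c-\tau)$ points. Each point of $X_+$ is within $c-\tau$ of some $a_j$, and each point of $X_-$ is at distance at least $c$ from all of them. Apply Theorem \ref{th-ball} with $r_j=c-\tau$. Since $c-\tau\ge\tau$, \eqref{eq-pack} gives $\log P(n,c-\tau)=O(n\log(2n/\tau))$, so the size is as stated.
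\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-nd}]
(1) Move the origin to the center of the cube, so that all points have squared norm at most $n/4$. For $a\in X_+$ and $b\in X_-$,
\[
2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2\le n/2-c^2<0 .
\]
By bilinearity, the inner product is also negative between any two points of the respective convex hulls. So these compact convex sets are disjoint, and a hyperplane separates them strictly.

(2) Select vertices of $\{0,1\}^n$ greedily, with pairwise Hamming distances at least $(1/2-\beta)n$. By Hoeffding's inequality, each selected vertex excludes at most $2^ne^{-2\beta^2n}$ vertices. So $P(n,c)\ge e^{2\beta^2n}$, and Theorem \ref{th-nd}(2) applies.

(3) For the lower bound, apply Theorem \ref{th-low}(2) to a largest code, with $c=\sqrt d$. For the upper bound, take a maximal code of distance $d$ inside $X_+$. It has at most $A(n,d)\le2^n$ words. The Hamming balls of radius $d-1$ around them cover $X_+$, and every point of $X_-$ is at distance at least $d$ from each word. Apply Theorem \ref{th-ball} with the $\ell_1$ norm, $r_j=d-1$ and $\tau=1/2$.
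\end{proof}

\end{document}
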